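# Uniform and Heterogeneous Static Pricing in Congested Edge Computing: a Prophet Inequality Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge service operator must announce prices before it knows which *Wireless Devices* (WDs) will be active, and every WD that offloads slows down the others. We ask how much is lost relative to a clairvoyant planner that sees all $N$ WDs and dictates their decisions. We assume a fixed cache placement and independent WDs with known distributions. The gain from offloading may be any WD-specific nonincreasing function of the congestion. For one edge site, we show that a single fee per task secures a fraction $1/(3+2\sqrt2)$ of the clairvoyant welfare in every equilibrium, and that no guarantee above $1/3$ is possible. For any number of sites, one fee per site secures $1/(4+2\sqrt2)$ in an efficiently computable equilibrium. If only the activity of the WDs is random, WD-specific prices collect a constant fraction of the clairvoyant welfare as revenue, whereas a uniform fee can lose a logarithmic factor. We then consider arbitrary congestion games with nonnegative gains in which a task uses at most $d$ resources. We prove that there is one static fee per resource under which every Bayesian equilibrium is within a factor $O(d^2(\alpha(N)+1)^{d+1})$ of the clairvoyant welfare, where $\alpha$ is the inverse Ackermann function.**

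## I. Introduction

Computation offloading lets *Wireless Devices* (WDs) save energy by running their tasks on nearby servers. Radio and computing resources are shared, so each offloaded task reduces the savings of the others. The harm differs widely: a WD with a tight deadline may tolerate no competitor, while another may tolerate hundreds.

Prices are the operator's main tool for controlling this congestion, but they must be posted before the demand is known. Tütüncüoğlu and Dán [1] model the situation as a Stackelberg game with independently active WDs and a uniform price. Their simulations show a gap between static decisions and an oracle that sees the active WDs, and they name heterogeneous pricing as an open direction. This raises a question that precedes the design of any learning algorithm: how good can static prices, uniform or heterogeneous, be?

For resources with hard capacities, prophet inequalities show that static prices secure a constant fraction of the clairvoyant welfare [2]–[5]. A congestible resource has no given capacity. A clairvoyant planner may give a server to one sensitive WD in one time slot and to a crowd in the next. Guessing the load up to a factor of two reduces the problem to hard capacities, but costs a factor $\log N$ for every resource that a task uses.

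In this work we show that, for independent WDs and a fixed cache placement, these logarithmic factors can be avoided. Our results are as follows.

- When each task uses one site, we compute one fee per site that secures a constant fraction of the clairvoyant welfare. The guarantee holds in every equilibrium for one site, and in an efficiently computable equilibrium for several sites (Theorem 1).
- In the same setting, if only activity is random, WD-specific prices collect a constant fraction of the clairvoyant welfare as revenue in every equilibrium (Theorem 2). At one site, a uniform fee loses a worst-case factor $\Theta(\log N)$ of revenue when the activity probabilities are at least inverse polynomial (Proposition 1).
- When tasks use up to $d$ resources in an arbitrary topology, we prove that prices with loss $O(d^2(\alpha(N)+1)^{d+1})$ exist (Theorem 3). Here $\alpha$ is the inverse Ackermann function. The welfare guarantee is for Bayesian equilibria and nonnegative gains.
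- We show that the welfare guarantee fails for correlated activity, and also if the fee per task is replaced by a price per processor cycle (Section V).

Section II introduces the model. Section III treats tasks that use one site, and Section IV treats general topologies. Section V gives lower bounds, Section VI discusses related work, and Section VII concludes.

| Symbol | Meaning |
|---|---|
| $N$, $\mathcal E$ | Number of WDs, set of resources |
| $S$, $d$ | Route, maximum size of a route |
| $v_i$, $P_i$ | Type of WD $i$ and its distribution |
| $q_i$ | Activity probability of WD $i$ |
| $x_e$, $\mu_e$, $p_e$ | Load, target load and fee of resource $e$ |
| $\mathrm{OPT}$ | Expected clairvoyant welfare |

TABLE I. Notation.

## II. System Model and Problem Formulation

We consider WDs $1,\dots,N$ and a finite set $\mathcal E$ of resources, such as access points, links and servers. In a time slot, each WD either computes locally or offloads over a *route*, which is a nonempty set $S\subseteq\mathcal E$ of at most $d$ resources. The *load* $x_e$ is the number of WDs whose route contains $e$. We write $y^+=\max\{y,0\}$.

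### A. WD Gain Model

The *type* $v_i$ of WD $i$ specifies a *gain* $v_i(S,x)\in\mathbb R\cup\{-\infty\}$ for every route $S$. The gain depends only on the loads $(x_e)_{e\in S}$ and is nonincreasing in each of them. It need not be separable, convex or smooth. Local computing has gain $0$.

Types are independent across WDs. Type $v_i$ has a finitely supported distribution $P_i$, known to the operator.

In the *activity model*, WD $i$ is active with probability $q_i>0$ and then has a fixed, known gain function. Otherwise all its gains are $-\infty$. The model of [1] is the activity model with one resource. There, the gain is the energy cost of local computing minus that of transmission, and it is $-\infty$ if the deadline cannot be met or the application is not cached.

Throughout, the cache placement is arbitrary but fixed, also for the clairvoyant planner. Its cost is then a constant, which we omit.

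### B. Prices and Equilibria

*Uniform prices* are fees $p_e\ge0$ per task, and any WD on route $S$ pays $\sum_{e\in S}p_e$. *Heterogeneous prices* may depend on the WD and on the route, and may be prohibitive. Both kinds are fixed before the types are drawn. The *utility* of a WD is its gain minus its payment. The *welfare* is the sum of the gains, and thus equals the sum of the utilities plus the revenue.

**Definition 1 (Equilibrium).** *For given types and prices, an assignment is an equilibrium if no WD can increase its utility by changing its own decision, and every WD that computes locally would have negative utility on every route.*

The second condition says that indifferent WDs offload, as in [1].

### C. Problem Formulation

Our benchmark is
$$\mathrm{OPT}=E\Big[\max_{S_1,\dots,S_N}\sum_{i}v_i(S_i,x)\Big],$$
where the maximum is over all assignments, including local computing, and $x$ is the resulting load vector. No operator whose customers get nonnegative utility can earn expected revenue above $\mathrm{OPT}$, even if it sees the types and discriminates perfectly. We want to know what fraction of $\mathrm{OPT}$ static prices can secure as welfare and as revenue.

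## III. Pricing When Each Task Uses One Site

In this section $d=1$. We call the resources *sites*, number them $1,\dots,M$, and write $v_{ij}(m)$ for the gain of WD $i$ at site $j$ under load $m$.

### A. Equilibrium Selection

Equilibria exist [6], but we need one in which we can control the influence of a single WD. Algorithm 1 finds such an equilibrium by an ascending procedure in the style of [7]. It does not use the distributions $P_i$.

For an integer $t\ge0$, let $m_i(t)=1+\lfloor(t+N-i)/N\rfloor$. This is the load that WD $i$ anticipates at a site whose counter equals $t$. Incrementing $t$ changes $m_i(t)$ for exactly one $i$, and
$$1+\lfloor t/N\rfloor\le m_i(t)\le1+\lceil t/N\rceil. \tag{1}$$

**Algorithm 1: Selecting an equilibrium**

1. Set $t_j=0$ for every site $j$.
2. Each WD $i$ picks the site that maximizes $v_{ij}(m_i(t_j))-p_j$, breaking ties by lowest index. It computes locally if the maximum is negative. Let $D_j$ be the number of WDs that pick $j$.
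3. If some site is *overloaded*, meaning $D_j>1+\lfloor t_j/N\rfloor$, increment the counter of one such site and go to Step 2. Otherwise stop.

**Lemma 1.** *Algorithm 1 returns an equilibrium after at most $MN^2$ increments. Let $x$ be its load vector, and let $x^{-i}$ be the load vector returned when WD $i$ is removed, with the functions $m_1,\dots,m_N$ unchanged. Then $x^{-i}\le x$, and the utility of WD $i$ is at least $(v_{ij}(x_j^{-i}+1)-p_j)^+$ for every $j$.*

*Proof.* Since $D_j\le N$, no counter exceeds $N(N-1)$. An increment of $t_j$ moves at most one WD, and only away from $j$. Hence the inequalities $D_j\ge\lceil t_j/N\rceil$ are preserved. At termination, (1) gives $x_j\le m_i(t_j)\le x_j+1$ for all $i,j$. A WD thus gets at least its anticipated utility at its own site, and would get at most its anticipated utility elsewhere. The assignment is therefore an equilibrium.

The result does not depend on the order of the increments. To see this, let $t'$ be the final counters of one run, and suppose that another run has reached $t\le t'$ with $t_j=t_j'$. Every WD that picks $j$ under $t$ also picks it under $t'$, so $j$ is not overloaded. Hence no run exceeds $t'$, and by symmetry all runs end at $t'$.

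A site that is overloaded without WD $i$ is also overloaded with it. We may thus start with the increments of the run without WD $i$. From then on, we claim that
$$D\ge x^{-i},\qquad \sum_jD_j\le1+\sum_jx_j^{-i},\qquad t_j\le Nx_j^{-i}\ \text{ for all }j.$$
These inequalities hold initially. If they hold and $j$ is overloaded, then
$$x_j^{-i}\le1+\lfloor t_j/N\rfloor<D_j\le x_j^{-i}+1,$$
so they still hold after the increment. At termination we get $x\ge x^{-i}$ and, by (1), $m_i(t_j)\le x_j^{-i}+1$. This proves the bound on the utility. □

### B. Bounding the Clairvoyant Welfare

The next lemma shows that choosing the load after seeing the types is worth only a constant factor.

**Lemma 2.** *Let $w_1,\dots,w_N$ be independent random nonincreasing functions on $\{1,\dots,N\}$, and let $A\ge0$ satisfy*
$$\sum_iE\big[(w_i(m)-A/m)^+\big]\le A\quad\text{for all }m. \tag{2}$$
*Let $V=E[\max_T\sum_{i\in T}w_i(|T|)]$, where $T$ ranges over all sets of WDs. Then $V\le(3+2\sqrt2)A$. If all values are at most $\bar v\ge 0$, then also $V\le2A+2\sqrt{2A\bar v}$.*

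*Proof.* The case $A=0$ is trivial. Let $n(\theta,m)=|\{i:w_i(m)>\theta\}|$, and let $\bar n(\theta,m)$ be its mean. Condition (2) reads $\int_{A/m}^\infty\bar n(\theta,m)\,d\theta\le A$. Define
$$Z(\theta)=\max_{m>A/\theta}\big(\min\{m,n(\theta,m)\}-\bar n(\theta,m)\big)^+,$$
where an empty maximum is $0$. For every set $T$ of size $m$,
$$\sum_{i\in T}w_i(m)\le A+\int_{A/m}^\infty\min\{m,n(\theta,m)\}\,d\theta\le2A+\int_0^\infty Z(\theta)\,d\theta. \tag{3}$$

We claim that
$$E[Z(\theta)]\le\sqrt{2A/\theta}. \tag{4}$$
Fix $\theta>0$. Only indices $m>A/\theta$ with $\bar n(\theta,m)<m$ contribute to $Z(\theta)$. If there is none, we are done. Otherwise let $m_0$ be the smallest, and let $\nu=\bar n(\theta,m_0)$. By (2), $(\theta-A/m_0)\nu\le A$. Since $\nu<m_0$, this gives $\nu\le2A/\theta$.

Let $k_i$ be the largest $m$ with $w_i(m)>\theta$, or $0$ if there is none. Let
$$\Delta_m=\sum_i\big(\mathbb 1\{k_i=m\}-\Pr[k_i=m]\big).$$
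Set $Q_{m_0-1}=0$ and $Q_m=(Q_{m-1}+\Delta_m)^+$. Then
$$Q_N=\max_{m\ge m_0}\big(n(\theta,m)-\bar n(\theta,m)\big)^+\ge Z(\theta).$$
The variable $Q_{m-1}$ is nondecreasing in $\Delta_{m_0},\dots,\Delta_{m-1}$. Given the other WDs, it therefore takes its smallest value when $k_i=m$. By independence, $E[Q_{m-1}\Delta_m]\le0$. Hence $E[Q_m^2]\le E[Q_{m-1}^2]+E[\Delta_m^2]$. Summing over $m$ gives $E[Q_N^2]\le\nu$, which proves (4). This last step is a case of a known maximal inequality for negatively associated variables [8].

By (4), $\int_0^AE[Z(\theta)]\,d\theta\le2\sqrt2A$. Since $Z(\theta)\le n(\theta,1)$, condition (2) with $m=1$ gives $\int_A^\infty E[Z(\theta)]\,d\theta\le A$. Together with (3), this proves the first bound. For the second, note that $Z(\theta)=0$ for $\theta\ge\bar v$, and integrate (4) up to $\bar v$. □

### C. Uniform Prices

Algorithm 2 prices the sites one at a time. The quantities $u_{ij}$ and $\delta_{ij}$ are functions of the type of WD $i$ alone. The site-by-site structure follows the greedy allocation method of [9].

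**Algorithm 2: Computing the fees**

1. Set $u_{i0}=0$ for every WD and every type.
2. For $j=1,\dots,M$:
   - For each $m$, find the unique $A\ge0$ with $\sum_iE[(v_{ij}(m)-u_{i,j-1}-A/m)^+]=A$.
   - Let $A_j$ be the largest of these roots and $\mu_j$ a corresponding $m$. Set $p_j=A_j/\mu_j$.
   - Set $\delta_{ij}=(v_{ij}(\mu_j)-p_j-u_{i,j-1})^+$ and $u_{ij}=u_{i,j-1}+\delta_{ij}$.

Each equation is piecewise linear, with a nonincreasing left-hand side. For explicitly listed distributions, the algorithm thus takes polynomially many arithmetic operations. By construction,
$$\sum_iE[\delta_{ij}]=A_j=p_j\mu_j,\qquad \delta_{ij}>0\ \Rightarrow\ u_{ij}=v_{ij}(\mu_j)-p_j. \tag{5}$$

**Lemma 3.** *We have $\mathrm{OPT}\le(4+2\sqrt2)\sum_jA_j$. If $M=1$, then $\mathrm{OPT}\le(3+2\sqrt2)A_1$.*

*Proof.* For each $j$, the functions $w_i=v_{ij}-u_{i,j-1}$ are independent and nonincreasing. They satisfy (2) with $A=A_j$, because $A_j$ is the largest root. If an assignment sends the set $T_j$ to site $j$, then
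$$\sum_j\sum_{i\in T_j}v_{ij}(|T_j|)\le\sum_iu_{i,M-1}+\sum_j\sum_{i\in T_j}\big(v_{ij}(|T_j|)-u_{i,j-1}\big).$$
By (5), the first sum on the right has mean $\sum_{j<M}A_j$. Lemma 2 bounds the second sum site by site. □

We now balance revenue against utility, as in [3], [4].

**Theorem 1.** *Let $d=1$, let the types be independent, and post the fees of Algorithm 2.*

*(a) The equilibrium of Algorithm 1 has expected welfare at least $\mathrm{OPT}/(4+2\sqrt2)$.*

*(b) If $M=1$, the expected welfare is at least $\mathrm{OPT}/(3+2\sqrt2)$, however the equilibrium is selected for each realization of the types. If in addition no gain exceeds $\varepsilon\,\mathrm{OPT}$, it is at least $(1/2-\sqrt\varepsilon)\mathrm{OPT}$.*

*Proof.* (a) The utility of WD $i$ is at least $\sum_j\delta_{ij}\mathbb 1\{x_j^{-i}<\mu_j\}$. Indeed, let $j$ be the last site with a positive term in this sum, if there is one. By Lemma 1 and (5), the utility is at least $v_{ij}(\mu_j)-p_j=\sum_{k\le j}\delta_{ik}$.

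The vector $x^{-i}$ is independent of $v_i$, and $x^{-i}\le x$. The expected total utility is therefore at least $\sum_jA_j\Pr[x_j<\mu_j]$. The expected revenue is at least $\sum_jA_j\Pr[x_j\ge\mu_j]$. The expected welfare is thus at least $\sum_jA_j$, and Lemma 3 applies.

(b) We drop the site index. Let $n$ count the WDs with $v_i(\mu)\ge p$, and let $n^{-i}$ be the same count without WD $i$. Consider any equilibrium.

If $n\ge\mu$, then at least $\mu$ WDs offload, since otherwise a counted WD that computes locally could join with nonnegative utility. If $n^{-i}<\mu$, then fewer than $\mu$ WDs other than $i$ offload, since otherwise all of them would be counted. In that case WD $i$ has utility at least $(v_i(\mu)-p)^+$.

As in (a), the expected welfare is at least $A\Pr[n\ge\mu]+A\Pr[n<\mu]=A$. Lemma 3 gives the first claim. For the second, we may assume $A\le\mathrm{OPT}/2$, and then Lemma 2 gives $\mathrm{OPT}\le2A+2\sqrt\varepsilon\,\mathrm{OPT}$. □

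### D. Revenue of Heterogeneous and Uniform Prices

**Theorem 2.** *In the activity model with $d=1$, there are heterogeneous prices with expected revenue at least $\mathrm{OPT}/(8+4\sqrt2)$ under every equilibrium selection. For $M=1$ the guarantee is $\mathrm{OPT}/(3+2\sqrt2)$.*

*Proof.* Let $u_{ij}$, $\delta_{ij}$ and $v_{ij}$ refer to the active type. Independently for each WD with $u_{iM}>0$, draw one site $j$ with probability $\delta_{ij}/u_{iM}$. Offer this site at the price $v_{ij}(\mu_j)=p_j+u_{ij}$. Make all other prices prohibitive.

Let $n_j$ count the active WDs with an offer for site $j$, and let $n_j^{-i}$ omit WD $i$. If $n_j\ge\mu_j$, then at least $\mu_j$ of them offload in any equilibrium. An active WD $i$ with an offer for $j$ offloads whenever $n_j^{-i}<\mu_j$. The revenue at site $j$ is hence at least
$$A_j\mathbb 1\{n_j\ge\mu_j\}+\sum_iu_{ij}\,\mathbb 1\{i\text{ is active and offered }j\}\,\mathbb 1\{n_j^{-i}<\mu_j\}.$$
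Put $U_j=\sum_iq_i\delta_{ij}u_{ij}/u_{iM}$, summing over the WDs with $u_{iM}>0$. By (5), $U_j\le A_j$. The displayed quantity thus has mean at least $A_j\Pr[n_j\ge\mu_j]+U_j\Pr[n_j<\mu_j]\ge U_j$.

Since $2\delta_{ij}u_{ij}\ge u_{ij}^2-u_{i,j-1}^2$, we obtain
$$\sum_jU_j\ge\tfrac12\sum_iq_iu_{iM}=\tfrac12\sum_jA_j.$$
For $M=1$ we have $U_1=A_1$. Our lower bound does not depend on the equilibrium, so some outcome of the draws achieves it for all selections. Lemma 3 completes the proof. □

**Proposition 1.** *Consider the activity model with one site, and let $q=\min_iq_i$. Some uniform fee has expected revenue at least $\mathrm{OPT}/(12(1+\ln(N/q)))$ under every equilibrium selection. Conversely, there are instances with $q=1$ in which heterogeneous prices earn at least $\ln N$ times the revenue of every uniform fee.*

*Proof.* Take $A$, $\mu$ and $p$ from Algorithm 2, and assume $A>0$. Let $n(\theta)$ count the WDs with $v_i(\mu)\ge\theta$, let $\bar n(\theta)$ be its mean, and let $h(\theta)=\min\{\mu,\bar n(\theta)\}$.

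If $\bar n(p)\ge\mu$, then $\int_0^ph=p\mu=A$. Otherwise $\int_p^\infty h=A$ by (5). In both cases $A\le\int_0^\infty h$.

Let $\rho=\max_{\theta>0}\theta h(\theta)$. Then $h(\theta)\le\min\{N,\rho/\theta\}$. Nonzero values of $h$ are at least $q$, so $h$ vanishes beyond $\rho/q$. Integrating gives $A\le\rho(1+\ln(N/q))$.

Under fee $\theta$, the equilibrium load is at least $\min\{\mu,n(\theta)\}\ge\mu(1-(1-1/\mu)^{n(\theta)})$. By independence, the mean of the latter is at least $\mu(1-\exp(-\bar n(\theta)/\mu))\ge h(\theta)/2$. Some fee therefore earns $\rho/2$, and Lemma 3 gives the first claim.

For the converse, let WD $i$ always be active, with gain $1/i$ at every load. A uniform fee earns at most $1$, while heterogeneous prices earn $\sum_i1/i$. □

## IV. Pricing in General Topologies

We now allow routes of up to $d$ resources. For example, $d=2$ covers a WD that chooses an access point and a server, with a deadline that couples the two loads.

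Pure equilibria need not exist when routes contain several resources [10]. For uniform prices we therefore use *Bayesian equilibria*: each WD chooses a possibly randomized route knowing only its own type, and maximizes its expected utility. These exist because the game is finite. In this setting we assume nonnegative gains, which holds if a WD can fall back on local execution at no loss other than its fee.

We use the following form of the Ackermann function. Let $F_0(a)=a+1$, and let $F_r(a)$ be the result of applying $F_{r-1}$ to $a$ a total of $a+1$ times. Define
$$\alpha=\alpha(N)=\min\{r\ge1:F_r(1)>N\},\qquad\kappa=\alpha+1.$$
In particular, $\alpha(N)\le4$ for $N\le10^{80}$.

### A. From Plans to Prices

**Definition 2 (Plan).** *A plan consists of target loads $\mu\in\{1,\dots,N\}^{\mathcal E}$ and numbers $z_i(S|\tau)\ge0$ for every WD $i$, type $\tau$ and route $S$. They are positive only if $\tau(S,\mu)>0$, and satisfy*
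$$\sum_Sz_i(S|\tau)\le1,\qquad\sum_{i,\tau}\sum_{S\ni e}P_i(\tau)z_i(S|\tau)\le\mu_e$$
*for all $i$, $\tau$ and $e$. The value of the plan is $W=\sum_{i,\tau,S}P_i(\tau)z_i(S|\tau)\,\tau(S,\mu)^+$.*

Given a plan, standard arguments for hard capacities [5], [11] can be adapted to produce prices.

**Lemma 4.** *Suppose that a plan of value $W$ exists.*

*(a) If gains are nonnegative, there are uniform prices under which every Bayesian equilibrium has expected welfare at least $W/(4d)$.*

*(b) In the activity model, there are heterogeneous prices with expected revenue at least $W/(5d)$, whichever pure or mixed Nash equilibrium the active WDs play.*

*Proof.* (a) Let $W_e$ be the part of $W$ that comes from routes containing $e$, so that $\sum_eW_e\le dW$. Set $p_e=W_e/(2d\mu_e)$. In a Bayesian equilibrium, let $f_e=\Pr[x_e\ge\mu_e]$ and $\Phi=\sum_ef_eW_e$. The expected revenue is at least $\Phi/(2d)$.

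Suppose that WD $i$ alone deviates to the strategy $z_i$. The loads of the other WDs are independent of its type. With probability at least $1-\sum_{e\in S}f_e$ they are below $\mu_e$ at every $e\in S$, and then WD $i$ gains at least $v_i(S,\mu)$ on route $S$.

Summed over the $N$ deviations, the expected gains are at least $W-\Phi$, and the expected payments are at most $\sum_ep_e\mu_e\le W/2$. The expected total utility $U$ in equilibrium thus satisfies $U\ge W/2-\Phi$, as well as $U\ge0$. The expected welfare is at least $(U+\Phi)/(2d)\ge W/(4d)$.

(b) Independently for each WD, offer at most one route, choosing $S$ with probability $z_i(S|\text{active})/(2d)$. Its price is $\frac45v_i(S,\mu)$, and all other prices are prohibitive.

By Markov's inequality, the probability that at least $\mu_e$ other active WDs hold offers containing $e$ is at most $1/(2d)$. With probability at least $1/2$ this happens at no $e\in S$, and then offloading is strictly better for WD $i$, whichever offers the others accept. These WDs alone pay at least $\frac45\cdot\frac12\cdot\frac{W}{2d}$ in expectation. Some outcome of the draws achieves this bound. □

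### B. Revealing the Clairvoyant Loads

It remains to find a good plan. The proof of Lemma 2 does not extend, because load vectors are not totally ordered. Instead, we introduce an observer who learns about the clairvoyant loads gradually. The observer learns enough to accommodate the WDs, but too little to learn much about any individual type. This observer is only a device of the proof.

For every type profile, fix an optimal assignment $(S_i^*)$ in which all offloaders have positive gain. Let $g_i$ be the gain of WD $i$ in it, and let $x_e^*$ be the maximum of $1$ and the load of $e$. Assume $\mathrm{OPT}>0$, let $\theta_1>\dots>\theta_K$ be the possible positive values of the $g_i$, and put $\theta_{K+1}=0$. Define
$$n_{e,k}=|\{i:e\in S_i^*,\ g_i=\theta_k\}|,\qquad G_k=E\,|\{i:g_i\ge\theta_k\}|.$$
Then
$$\mathrm{OPT}=\sum_k(\theta_k-\theta_{k+1})G_k. \tag{6}$$

We organize the possible loads in a tree, using a hierarchy of the kind that appears in the analysis of set union [12]. An *interval of order $r$* is a set of integers $[a,F_r(a))$. An interval of order $0$ is a singleton. For $r\ge1$, an interval with left end $a$ is the disjoint union of $a+1$ consecutive intervals of order $r-1$, which are its children. The root $[1,F_\alpha(1))$ contains $1,\dots,N$.

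Let $b_\ell(y)$ be the left end of the interval at depth $\ell$ that contains $y$. Thus
$$1=b_0(y)\le b_1(y)\le\dots\le b_\alpha(y)=y.$$
Finally, let $B=4d\kappa$.

**Algorithm 3: The observer**

1. Set $\ell_e=0$ and $\Lambda_{e,0}=0$ for all $e$. Let $H$ be the empty list of answers.
2. For each phase $k=1,\dots,K$:
   - While some $e$ has $\ell_e<\alpha$ and $\Lambda_{e,k-1}+E[n_{e,k}|H]>B\,b_{\ell_e}(x_e^*)$, *query* the first such $e$. That is, increment $\ell_e$ and append $b_{\ell_e}(x_e^*)$ to $H$.
   - Set $H_k=H$. For all $e$, set $\ell_{e,k}=\ell_e$, $\lambda_{e,k}=E[n_{e,k}|H_k]$ and $\Lambda_{e,k}=\Lambda_{e,k-1}+\lambda_{e,k}$.

Every step is determined by the earlier answers, so the algorithm is a decision tree. Conditioning on $H$ means conditioning on reaching the corresponding node. We measure entropy $\mathrm{Ent}$ and mutual information $I$ in nats.

**Lemma 5.** *For every $k$, we have $\sum_iI(v_i;H_k)\le(d\alpha/B)\,G_k$.*

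*Proof.* Since the types are independent, the sum is at most $I(v_1,\dots,v_N;H_k)\le\mathrm{Ent}(H_k)$. A query that refines an interval with left end $a$ has at most $a+1$ answers, and $\ln(a+1)\le a$. Call $a$ the *cost* of the query. By the chain rule, $\mathrm{Ent}(H_k)$ is at most the expected total cost of the queries in the first $k$ phases.

Fix $e$ and $s\le\alpha$. Consider a node $H$ at which the $s$-th query about $e$ is made, in a phase $j\le k$ and at cost $a$. By the query rule and the tower property,
$$Ba<\Lambda_{e,j-1}+E[n_{e,j}|H]=E[\Lambda_{e,j}|H]\le E[\Lambda_{e,k}|H].$$
Such nodes correspond to disjoint events. The expected cost of the $s$-th query about $e$ is therefore at most $E[\Lambda_{e,k}]/B$. We sum over $s$ and $e$, and use $\sum_eE[\Lambda_{e,k}]=\sum_e\sum_{j\le k}E[n_{e,j}]\le dG_k$. □

### C. Construction of a Plan

For a type $\tau$ in the support of $P_i$, define
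$$y_{i\tau k}(S)=\frac{\Pr[v_i=\tau,\ S_i^*=S,\ g_i=\theta_k\mid H_k]}{P_i(\tau)},\qquad Y_{i\tau k}=\sum_{j\le k}\sum_Sy_{i\tau j}(S).$$
Note that
$$\lambda_{e,k}=\sum_{i,\tau}\sum_{S\ni e}P_i(\tau)\,y_{i\tau k}(S). \tag{7}$$
We call the tuple $(i,\tau,S,k)$ *admissible* if
$$Y_{i\tau k}\le B\qquad\text{and}\qquad\Lambda_{e,k}\le B\,b_{\ell_{e,k}}(x_e^*)\ \text{ for all }e\in S. \tag{8}$$

**Lemma 6.** *We have $E\big[\sum_{\text{admissible}}P_i(\tau)\,y_{i\tau k}(S)\,\theta_k\big]\ge\mathrm{OPT}/2$.*

*Proof.* Admissibility is determined by $H_k$. The left-hand side thus equals the expected total gain of those offloaders whose own tuple $(i,v_i,S_i^*,k)$, with $g_i=\theta_k$, is admissible. We bound the gain that is lost through each condition in (8).

*The condition at a resource $e$.* If it fails at the end of phase $k$, then $\ell_{e,k}=\alpha$, since otherwise the observer would have made another query. Hence $\Lambda_{e,k}>Bx_e^*$. Let $\sigma$ be the first phase in which this inequality holds. At most $x_e^*$ offloaders are affected, each with gain at most $\theta_\sigma$. Their total gain is at most
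$$x_e^*\theta_\sigma\le\frac{\Lambda_{e,\sigma}\theta_\sigma}B\le\frac1B\sum_k\theta_k\lambda_{e,k}.$$
Taking expectations and summing over $e$, the loss is at most $d\,\mathrm{OPT}/B$.

*The condition on $Y$.* Fix $i$ and $\tau$. Now let $\sigma$ be the first phase with $Y_{i\tau\sigma}>B$. If there is none, all terms involving $\sigma$ below are read as $0$. The likelihood ratios $L_k=\Pr[v_i=\tau|H_k]/P_i(\tau)$ form a martingale with mean $1$, and $\sigma$ is a stopping time. The loss due to $(i,\tau)$ is at most
$$E[\theta_\sigma\mathbb 1\{v_i=\tau\}]=P_i(\tau)\,E[\theta_\sigma L_\sigma].$$

Let $\varphi(L)=L\ln L-L+1$. This function is convex and nonnegative. The maximum of $L-\varphi(L)$ is $\exp(1)-1$, so $L\le2+\varphi(L)$. We treat the two terms separately.

First, $\theta_\sigma\le B^{-1}\sum_{k,S}\theta_k\,y_{i\tau k}(S)$ by the definition of $\sigma$. Hence
$$\sum_{i,\tau}P_i(\tau)E[2\theta_\sigma]\le2\,\mathrm{OPT}/B.$$

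Second, $\varphi(L_k)$ is a nonnegative submartingale, so
$$E[\theta_\sigma\varphi(L_\sigma)]=\sum_k(\theta_k-\theta_{k+1})E[\varphi(L_\sigma)\mathbb 1\{\sigma\le k\}]\le\sum_k(\theta_k-\theta_{k+1})E[\varphi(L_k)].$$
Moreover, $\sum_\tau P_i(\tau)E[\varphi(L_k)]=I(v_i;H_k)$. By Lemma 5 and (6), these terms add up to at most $d\alpha\,\mathrm{OPT}/B$.

The total loss is at most $(d\kappa+2)\mathrm{OPT}/B$. This is at most $\mathrm{OPT}/2$, because $d\kappa\ge2$. □

**Proposition 2.** *For independent types, there is a plan of value at least $\mathrm{OPT}/(8d\kappa^{d+1})$.*

*Proof.* Draw a fictitious type profile and run Algorithm 3 on it. Independently, draw for every resource a depth $\ell_e^\circ$ uniformly from $\{0,\dots,\alpha\}$. Set $\mu_e=b_{\ell_e^\circ}(x_e^*)$.

Call a tuple $(i,\tau,S,k)$ *selected* if it is admissible and $\ell_{e,k}=\ell_e^\circ$ for all $e\in S$. Set
$$z_i(S|\tau)=\frac1B\sum_{k:\,(i,\tau,S,k)\text{ selected}}y_{i\tau k}(S).$$
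We check that this is a plan for every outcome of the draws.

For given $(i,\tau)$, let $k$ be the last phase with a selected tuple, if there is one. By (8), $\sum_Sz_i(S|\tau)\le Y_{i\tau k}/B\le1$.

For given $e$, let $k$ be the last phase with a selected tuple whose route contains $e$, if there is one. By (7) and (8), the planned load of $e$ is at most $\Lambda_{e,k}/B\le b_{\ell_{e,k}}(x_e^*)=\mu_e$.

Now suppose that a selected tuple has $y_{i\tau k}(S)>0$. Then some type profile with the same answers $H_k$ has $v_i=\tau$, $S_i^*=S$ and $g_i=\theta_k$. In that profile, the load of each $e\in S$ lies in the revealed interval, whose left end is $\mu_e$. Gains are nonincreasing, so $\tau(S,\mu)\ge\theta_k>0$.

The plan therefore has value at least $B^{-1}\sum_{\text{selected}}P_i(\tau)y_{i\tau k}(S)\theta_k$. Each admissible tuple is selected with probability at least $\kappa^{-d}$. By Lemma 6, the expected value is at least $\mathrm{OPT}/(2B\kappa^d)$, and some outcome achieves this. □

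Combining Proposition 2 with Lemma 4 gives our general result.

**Theorem 3.** *Let the types be independent, let routes contain at most $d$ resources, and put $\gamma=40\,d^2(\alpha(N)+1)^{d+1}$.*

*(a) If gains are nonnegative, there are uniform prices under which every Bayesian equilibrium has expected welfare at least $\mathrm{OPT}/\gamma$.*

*(b) In the activity model, there are heterogeneous prices with expected revenue at least $\mathrm{OPT}/\gamma$, whichever pure or mixed Nash equilibrium the active WDs play.*

The factor $\gamma$ does not depend on the topology, the number of resources, or the shape and range of the gains. Theorem 3 is an existence result, and we do not claim that its prices can be computed efficiently.

## V. Lower Bounds

The following examples show which parts of our results cannot be improved. Examples 1–4 have one site. Unspecified gains in them are $-\infty$, and WDs are always active unless stated otherwise.

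**Example 1 (The first constant in Theorem 1(b) cannot be below 3).** Let $m\ge2$. There are $m$ small WDs with gain $1/m$ at every load, and a medium WD with gain $1$ at loads up to $m$. A large WD is active with probability $1/m$ and has gain $m$ at load $1$. Then $\mathrm{OPT}=1+(1-1/m)(2-1/m)$, which tends to $3$.

If $p\le1/m$, exactly the small WDs offload. If $1/m<p\le1$, only the medium WD offloads. If $p>1$, at most the large WD offloads. The expected welfare is at most $1$ in each case.

**Example 2 (The limit $1/2$ in Theorem 1(b) is tight).** In Example 1, take $m=k^2$ and remove the large WD. Replace the medium WD by $k$ WDs with gain $1/k$ at loads up to $m$. Every fee again yields welfare at most $1$. However, $\mathrm{OPT}=2-1/k$, and all gains are at most $1/k$.

**Example 3 (Correlated activity can cost a factor $N/4$).** There are $n\ge2$ pairs of WDs, of which at most one is active at a time. Pair $r$ is active with probability $n^{-2r}$. One of its WDs has gain $n^{2r}$ at load $1$, and the other has gain $n^{2r-1}$ at every load. Then $\mathrm{OPT}=n$.

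Pair $r$ contributes $1$ to the expected welfare if $n^{2r-1}<p\le n^{2r}$, and at most $1/n$ otherwise. Every fee thus yields expected welfare at most $2$.

**Example 4 (A uniform price per cycle has no guarantee).** Suppose that, as in [1], a WD pays $\pi$ times its workload. WD 1 has workload $1$ and gain $1$ at load $1$. WD 2 has workload $\varepsilon/2$ and gain $\varepsilon<1$ at every load. For $\pi\le2$ only WD 2 offloads, and for $\pi>2$ neither does. The welfare is at most $\varepsilon$, while $\mathrm{OPT}=1$.

**Example 5 (The factor in Theorem 3(a) must be at least $d$).** We adapt a standard example for item prices [4]. There are $d$ resources. WD 1 gains $d$ if it uses all of them alone, WD 2 gains $1$ on any single resource at any load, and all other gains are $0$. If some fee is at most $1$, there is an equilibrium in which only WD 2 offloads. Otherwise neither WD offloads. Yet $\mathrm{OPT}=d$.

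## VI. Related Work

A number of works treat edge pricing as a leader–follower problem. Yan et al. [13] combine pricing with caching under incomplete information, and Nisha et al. [14] use bilevel programming. Tütüncüoğlu and Dán [1] learn a static price and a cache placement for a random population. These works seek the best prices of a given form. We instead bound the gap between static prices and a planner that is not restricted to prices at all.

Another line of work studies tolls and random demand in congestion games. Caragiannis et al. [15] design taxes for linear costs. Colini-Baldeschi et al. [16] characterize the cost functions that admit optimal demand-independent tolls in nonatomic games. Cominetti et al. [17] bound the price of anarchy for independently active players with affine costs. These results concern cost minimization with cost functions common to all players, whereas we maximize arbitrary player-specific gains and allow players to opt out.

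Blumrosen and Dobzinski [18] approximate the optimal welfare centrally for a known population, by viewing resources as bidders. The same view underlies Algorithm 2. Salek and Kempe [19] design auctions for bidders who dislike sharing, where the allocation is chosen after the bids are seen.

Closest to our work are prophet inequalities. A single threshold secures half of the clairvoyant value for one item [2]. Balanced prices extend this factor to matroids [3] and to fractionally subadditive buyers [4]. For buyers who want at most $d$ items, static item prices lose a factor $O(d)$ [5], and the optimal factor is $d+1$ [11]. In these settings feasibility is known in advance, and a served buyer is not harmed by other served buyers. Our balancing arguments come from this literature. The new steps are Lemma 2 and Proposition 2, which show that little is lost by fixing the loads in advance. We are not aware of earlier bounds of this kind for arbitrary congestion effects.

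In terms of methodology, bounding selection bias by mutual information is due to Russo and Zou [20], and Asadi et al. [21] apply the idea at several scales. Algorithm 3 builds on this idea. It chooses its queries adaptively, and pays for them with the load that has accumulated so far.

## VII. Conclusion

We have compared static prices with a clairvoyant planner, for independent WDs with arbitrary sensitivity to congestion. When each task uses one site, uniform fees per task lose only a constant factor of welfare. If only activity is random, heterogeneous prices also lose only a constant factor of revenue. For routes of bounded size, and under the equilibrium notions of Theorem 3, the loss is at most polynomial in the inverse Ackermann function of the number of WDs.

Several questions remain open. We do not know whether the dependence on $\alpha(N)$, or the exponential dependence on $d$, is necessary. The optimal constant for one site lies between $3$ and $3+2\sqrt2$. For several sites, we do not know whether the guarantee of Theorem 1(a) extends to all equilibria with some constant.
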